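\documentclass{article}

\usepackage{fullpage,latexsym,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}
\newenvironment{definition}{\begin{defi}\rm}{\end{defi}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}
\newenvironment{proof}{\par{\sc Proof.}\ }{\hspace*{\fill}$\Box$\vspace{1ex}}

\newcommand{\NCD}{\mathrm{NCD}}
\newcommand{\NID}{\mathrm{NID}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Normal Compressors That Respect Recoding\\ Are Universal for Small Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
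\maketitle

\begin{abstract}
The normalized compression distance (NCD) of Cilibrasi and Vit\'anyi is the
normalized information distance (NID) with Kolmogorov complexity replaced by
the output length $C$ of a compressor. The four axioms of a normal compressor
make it a metric, up to small errors. Its universality, however, was established
only up to the unknown gap between $C$ and Kolmogorov complexity. We derive
universality from the axioms themselves, after adding a fifth: translating a
file letter by letter through a fixed table does not lengthen its compressed
version. All five are assumed for all binary strings, to logarithmic precision.
We prove that every such compressor obeys a coding theorem. If a machine with
work space $s>\log n$ and at most $2^s$ random bits turns $x$ into $y$ with
probability $P$, and $|x|,|y|\le n$, then
\[
C(xy)-C(x)\le \log (1/P)+O(\sqrt n\log n+s^3).
\]
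Up to this error, the NCD therefore minorizes every distance that can be decoded
in space $s$, and with high probability it equals the NID on files generated in
space $s$. The fifth axiom cannot be omitted. Every compressor satisfying the
five axioms is PSPACE-hard under randomized reductions, and runs in polynomial
time only if $\mathrm{P}=\mathrm{PSPACE}$. If it also does as well as a
classical context coder for raster images, then the agreement with the NID
extends to all polynomial-time sources, with logarithmic error, and computing
$C$ takes exponential time, without any complexity assumption.
\end{abstract}

\section{Introduction}

When a compressor finds nothing in common between two files, it may simply have
overlooked something. This is the weak point in the theory of clustering by
compression. Cilibrasi and Vit\'anyi \cite{CV05} compare files by
\[
\NCD(x,y)=\frac{C(xy)-\min\{C(x),C(y)\}}{\max\{C(x),C(y)\}},
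\]
where $C(x)$ is the compressed length of $x$. With the Kolmogorov complexity
$K$ in place of $C$ this is, up to a negligible term, the NID of
\cite{BGLVZ,Li04}, which overlooks nothing but cannot be computed. Two claims
are made for the NCD. It is {\em universal}: it notices similarities of every
kind. And it is {\em robust}: it hardly matters which compressor is used.

{\bf The Question:}
The theory in \cite{CV05} rests on four axioms, called idempotency,
monotonicity, symmetry and distributivity. A compressor that satisfies them is
{\em normal}, and its NCD satisfies the metric inequalities up to a small error.
The axioms do much less for the two main claims. Robustness is supported by
experiments. Universality is proved with an error term that contains
$C(xy)-K(xy)$, or in a later version $C(x|y)-K(x|y)$
\cite[Theorem 2]{CV06}. That term is just the amount the compressor
overlooks. In their conclusion, Cilibrasi and Vit\'anyi suggest a reason why it
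could be small: an intricate feature may be a composite of plain ones that the
compressor does follow. We ask whether this can be proved. Can axioms that do
not mention computation force a compressor to find what an algorithm can find?

{\bf A Fifth Axiom:}
The four axioms are not enough. There is a normal compressor for which a random
file and its bitwise complement are at distance $1-o(1)$
(Example~\ref{ex.needed}). It fails on a mere change of encoding, a weakness that
\cite{CV05} points out in practical compressors for Unicode versus 8-bit text.
We call $C$ {\em stable} if
\[
C(h(x))\le C(x)+O(\log n)
\]
for every fixed table $h$ that replaces letters of $a$ bits by letters of $b$
bits. Converting a text to lower case, or to another fixed-width character set,
is such a translation. We show that once this one weakness is excluded, the
axioms exclude a very large class of others.

{\bf Results:}
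Let $C$ be any stable normal compressor, computable or not, and let the files
have length at most $n$.
\begin{enumerate}
\item {\em Coding} (Theorem~\ref{th.main}). If a machine with $r$ random bits
and work space $s>\log(n+r)$ turns $x$ into $y$ with probability $P$, then
$C(xy)-C(x)\le\log(1/P)+O(\sqrt n\log n+s^3)$. This holds for every pair $x,y$.
For $s\le n^{1/6}$ the error is $O(\sqrt n\log n)$ bits.
\item {\em Universality} (Corollary~\ref{co.univ}). With the same error, the
NCD minorizes every distance that can be decoded in space $s$. The Hamming, edit,
alignment and Lempel--Ziv distances, expressed in bits, need only
$s=O(\log n)$.
\item {\em Robustness} (Theorem~\ref{th.robust}). On pairs generated in space
$s$, with high probability and the same error, the NCD equals the NID. So all
stable normal compressors give nearly the same distance there.
\item {\em Cost} (Theorem~\ref{th.pspace}). Computing $C$ is PSPACE-hard under
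randomized reductions. If it can be done in polynomial time, then
$\mathrm{P}=\mathrm{PSPACE}$.
\item {\em Polynomial time} (Theorem~\ref{th.time}). Suppose that $C$ also
does as well as a context coder for raster images. Then robustness holds for all
polynomial-time sources, with an error of $O(\log n)$ bits, and every
deterministic algorithm for $C$ takes time $2^{\Omega(n)}$. This lower bound
needs neither stability nor a complexity assumption.
\end{enumerate}
In the NCD these errors are divided by $\max\{C(x),C(y)\}$. For $s\le n^{1/6}$
they vanish as soon as the compressed length is large compared to
$\sqrt n\log n$.

We take the axioms literally: they hold for all binary strings, cut at any bit.
The theorems say nothing about the accuracy of gzip or PPM. They show that the
axioms, far from being mild, come close to describing Kolmogorov complexity
itself.

{\bf Method:}
Think of $C(xy)-C(x)$ as the cost of going from $x$ to $y$. Normality makes
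cutting and pasting cheap, and stability makes it cheap to operate inside all
letters at once. What is missing is a way to combine two distant strings bit by
bit. For independent random strings a counting argument supplies it. Taking
their interleaving apart is cheap and loses no information, so by symmetry
putting it together is cheap too. We then run an entire computation on random
shares of its values, so that every gate sees only independent random operands.
The gates act on exponentially long strings, and $O(s^2)$ of them simulate space
$s$. Finally an averaging argument removes the randomness.

{\bf Related Work:}
Experiments show that common compressors depart from the axioms on large files
\cite{CAO,Bo}. Becker et al.\ \cite{Be} study the NCD of a substring-counting
measure that is monotone and subadditive but is not a code length. Steudel,
Janzing and Sch\"olkopf \cite{SJS} use compressed length as an approximately
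submodular information measure. On arbitrary pairs the NID has no computable
approximation \cite{TTV}, so for computable $C$ some restriction on the pairs in
item 3 is necessary.

Closest in spirit are the axiomatic descriptions of Kolmogorov complexity by
Shen \cite[Section 10]{Sh} and Taveneaux \cite{Ta}. They assume that no
computable map increases complexity. We assume this only for letter tables, and
derive it for all maps computable in small space. The coding theorem for $K$ is
Levin's, see \cite{LV}, and inequalities for space-bounded complexity are studied
in \cite{BGRS}.

Several tools are borrowed. The simulation of space by operations on long vectors
is due to Pratt and Stockmeyer \cite{PS}, and uses Savitch's recursion \cite{Sa}.
Computing on random shares is the masking technique of cryptography \cite{ISW}.
The step from compression to PSPACE-hardness is a theorem of Allender et al.\
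\cite{ABKMR}. The greedy argument behind the exponential lower bound follows
Ronneburger's proof that Levin's $Kt$ violates symmetry of information \cite{Ro}.

{\bf Outline:}
Section~\ref{s.normal} develops consequences of normality, and
Section~\ref{s.recoding} obtains cheap gates from stability.
Section~\ref{s.univ} proves the coding theorem. Robustness follows in
Section~\ref{s.robust}, PSPACE-hardness in Section~\ref{s.cost}, and the results
on polynomial time in Section~\ref{s.time}.

\section{Normal Compressor}\label{s.normal}

Strings are binary, $\lambda$ is the empty string, and logarithms are to base 2.
In a term $O(\log n)$, the number $n\ge2$ bounds the lengths of the strings
involved. Constants may depend on the compressor and on a fixed table or machine,
but never on the strings.

\begin{definition}
A {\em compressor} is a function $C$ from strings to nonnegative integers with
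$\sum_x2^{-C(x)}\le1$ and $C(x)\le|x|+O(\log n)$. Following \cite{CV05}, it is
{\em normal} if, up to $O(\log n)$,
\begin{enumerate}
\item {\em Idempotency:} $C(xx)=C(x)$.
\item {\em Monotonicity:} $C(xy)\ge C(x)$.
\item {\em Symmetry:} $C(xy)=C(yx)$.
\item {\em Distributivity:} $C(xy)+C(z)\le C(xz)+C(yz)$.
\end{enumerate}
\end{definition}

The prefix complexity $K$ is a normal compressor in this sense, and we write NID
for its NCD. The Kraft inequality has two standard consequences \cite{CT}. If
$z$ is a random string with distribution $P$ and entropy $H$, then
\begin{equation}\label{eq.kraft}
\E C(z)\ge H,\qquad \Pr[\,C(z)<\log(1/P(z))-t\,]\le2^{-t}.
\end{equation}
Put $C(y|x)=C(xy)-C(x)$. The chain rule
\begin{equation}\label{eq.chain}
C(yz|x)=C(y|x)+C(z|xy)
\end{equation}
then holds exactly.

\begin{lemma}\label{le.calc}
If $C$ is normal then, up to $O(\log n)$,

{\rm (i)} $0\le C(y|x)\le C(y)\le C(x)+C(y|x)$;

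{\rm (ii)} $C(z|x)\le C(y|x)+C(z|y)$;

{\rm (iii)} $C(y|x)=0$ if $y$ is a substring of $x$;

{\rm (iv)} $C(yz|x)\le C(y|x)+C(z|x)$.
\end{lemma}

\begin{proof}
We omit the logarithmic terms.

(i) The first inequality is monotonicity, the second is distributivity with
$z=\lambda$, and the third is $C(y)\le C(yx)=C(xy)$.

(ii) Distributivity and symmetry give $C(xz)+C(y)\le C(xy)+C(yz)$. Subtract
$C(x)+C(y)$.

(iii) For a prefix, $C(uvu)\le C(uvuv)=C(uv)$. For a suffix,
$C(uvv)=C(vuv)\le C(vuvu)=C(vu)=C(uv)$. A substring is a prefix of a suffix, so
(ii) applies.

(iv) By (ii) and (iii), $C(z|xy)\le C(x|xy)+C(z|x)=C(z|x)$. Now use
\eqref{eq.chain}.
\end{proof}

We call $C(y|x)$ the {\em cost} of going from $x$ to $y$. By (ii), costs add up
along a sequence of steps, with $O(\log n)$ extra per step. By (i), (iii) and
(iv), pasting together $k$ pieces, each a substring of $x$ or a single bit,
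costs $O(k\log n)$.

The definition does not make $C(\cdot|x)$ a code. It nevertheless behaves like
one.

\begin{lemma}\label{le.avg}
Let $C$ be normal, and let $z$ be uniformly distributed on a nonempty set $S$ of
strings of equal length. For all $x,y$,
\begin{align}
\E C(z|x)&\ge\log|S|-O(\log n),\label{eq.avg}\\
C(y|x)&\le \E C(z|x)-\log|S|+\E C(y|xz)+O(\log n).\label{eq.elim}
\end{align}
\end{lemma}

\begin{proof}
Take $n$ independent copies $z_1,\ldots,z_n$ of $z$. By \eqref{eq.kraft} and
Lemma~\ref{le.calc}(i),(iv),
\[
n\log|S|\le\E C(z_1\cdots z_n)\le C(x)+n\,\E C(z|x)+O(n\log n).
\]
Since $C(x)=O(n)$, division by $n$ gives \eqref{eq.avg}. Next, $yz$ is pasted
from two substrings of $zy$, so $C(yz|x)\le C(zy|x)+O(\log n)$. By
\eqref{eq.chain} this reads
\[
C(y|x)+C(z|xy)\le C(z|x)+C(y|xz)+O(\log n).
\]
Take expectations and apply \eqref{eq.avg} to $C(z|xy)$.
\end{proof}

\section{Recoding}\label{s.recoding}

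\begin{definition}
A {\em recoding} is a map $h:\bits^a\to\bits^b$, with $a,b\ge1$, not necessarily
injective. If $a$ divides $|x|$, then $h(x)$ is obtained by cutting $x$ into
letters of $a$ bits and applying $h$ to each. A compressor is {\em stable} if
$C(h(x))\le C(x)+O(\log n)$ for every recoding $h$, with a constant that may
depend on $h$.
\end{definition}

Clearly $K$ is stable. The condition is in keeping with simple methods too:
renaming or merging letters increases neither the empirical entropy of a text
nor the least number of phrases in a Lempel--Ziv parsing of it. The coding
theorem will use only recodings with $a,b\le14$.

\begin{example}\label{ex.needed}
Normality alone does not give universality. For a bit $c$, let $x^{(c)}$ list, in
order, the bits of $x$ that directly follow an occurrence of $c$. Put
\[
C(x)=K(x^{(0)})+K(x^{(1)})+2 .
\]
A nonempty $x$ is determined by its first bit, $x^{(0)}$ and $x^{(1)}$, and
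$|x^{(0)}|+|x^{(1)}|\le|x|$. So $C$ is a compressor. The string $(xy)^{(c)}$ is
$x^{(c)}y^{(c)}$ with at most one bit inserted, so $C$ inherits the four axioms
from $K$.

Let $K(x)\ge|x|=n$, and let $\bar x$ be the complement of $x$. Then
$\bar x^{(c)}$ is the complement of $x^{(1-c)}$. Hence each of
$(x\bar x)^{(0)}$ and $(x\bar x)^{(1)}$ determines $x$, given $O(\log n)$ more
bits. It follows that $C(x\bar x)=2n+O(\log n)$. Thus $\NCD(x,\bar x)=1-o(1)$,
whereas $\NID(x,\bar x)=o(1)$.
\end{example}

In the rest of this section $C$ is stable and normal. Stability concerns
translating a whole file. The first step is to translate only a part of it.

\begin{lemma}\label{le.cond}
If $h:\bits^a\to\bits^a$, then $C(h(x)|x)=O(\log n)$.
\end{lemma}

\begin{proof}
Let $g(\alpha)=1\alpha0^{a+1}$ for $\alpha\in\bits^a$, and consider
\[
w=g(x)\,0^{a+1}\,g(x)\,0^{a+1}.
\]
This is a square, so $C(w)\le C(g(x))+O(\log n)\le C(x)+O(\log n)$. Cut $w$ into
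letters of $2a+2$ bits. If $x=\alpha_1\cdots\alpha_k$, these letters are
\[
1\alpha_10^{a+1},\ \ldots,\ 1\alpha_k0^{a+1},\quad
0^{a+1}1\alpha_1,\ \ldots,\ 0^{a+1}1\alpha_k,\quad 0^{2a+2}.
\]
So a table can tell the two copies apart. Let $f$ send $1\alpha0^{a+1}$ to
$\alpha$, send $0^{a+1}1\alpha$ to $h(\alpha)$, and send all other letters to
$0^a$. Then $f(w)=x\,h(x)\,0^a$. Monotonicity and stability give
$C(x\,h(x))\le C(w)+O(\log n)$.
\end{proof}

{\bf Tracks:}
For strings $u,v,w$ of length $\ell$, let $[u,v,w]$ be the string of $\ell$
three-bit letters whose $i$th letter consists of the $i$th bits of $u,v,w$. We
call $u,v,w$ its {\em tracks}. Omitted tracks are zero, so that
$[u,v]=[u,v,0^\ell]$ and $[u]=[u,0^\ell,0^\ell]$. Each of $u$ and $[u]$ is a
recoding of the other, and $[uv]=[u][v]$. Therefore
\begin{equation}\label{eq.track}
C([y]\mid[x])=C(y|x)+O(\log n).
\end{equation}
Boolean functions are applied to strings of equal length bit by bit.

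\begin{lemma}\label{le.gate}
Let $k\in\{2,3\}$ and $f:\bits^k\to\bits$. If $u_1,\ldots,u_k$ are independent
and uniform in $\bits^\ell$, with $\ell\le n$, then
\[
\E C(f(u_1,\ldots,u_k)\mid u_1\cdots u_k)=O(\log n).
\]
\end{lemma}

\begin{proof}
Put $z=[u_1,\ldots,u_k]$ and $z'=[u_1]\cdots[u_k]$. Each $[u_i]$ arises from $z$
by a recoding of three bits into three bits. Hence $C(z'|z)=O(\log n)$ by
Lemmas~\ref{le.cond} and~\ref{le.calc}(iv). By symmetry,
\begin{equation}\label{eq.reverse}
C(z|z')=C(z)+C(z'|z)-C(z')+O(\log n)=C(z)-C(z')+O(\log n).
\end{equation}
Now $z$ is a recoding of a string of $k\ell$ bits, so $C(z)\le k\ell+O(\log n)$.
On the other hand $\E C(z')\ge k\ell$ by \eqref{eq.kraft}. Thus going from $z'$
to $z$ has expected cost $O(\log n)$. Going from $z$ to $[f(u_1,\ldots,u_k)]$
costs $O(\log n)$ by Lemma~\ref{le.cond}. Apply \eqref{eq.track}.
\end{proof}

For operands that are not random we have a weaker bound. It will be needed only
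twice, at the input and at the output of a computation.

\begin{lemma}\label{le.xor}
For all $u,v\in\bits^\ell$ with $\ell\le n$, we have
$C(u\oplus v\mid uv)=O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Assume $\ell\ge1$, and let $L=\lceil\sqrt\ell\,\rceil$. Pad $u$ and $v$ to
length $L^2$ with fewer than $2L$ zeros each, and cut them into blocks
$u_1,\ldots,u_L$ and $v_1,\ldots,v_L$ of length $L$. Starting from $[uv]$, one use
of Lemma~\ref{le.cond} and the pasting of $O(L)$ pieces give
\[
z=[u_1]\,[0^L,v_1]\,[u_2]\,[0^L,v_2]\cdots[u_L]\,[0^L,v_L].
\]

Suppose a string has an even number of letters and its third track is zero. We
claim that shifting its second track one place to the left costs $O(\log n)$.
Let $h$ be the recoding of six bits
\[
(a,b,c,\ a',b',c')\mapsto(a,b,b',\ a',b',c').
\]
Apply $h$ to the string. Then remove the first and last letters, apply $h$ again,
and put these two letters back. Every letter but the last now holds, as its third
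bit, the second bit of its right neighbor. The recoding $(a,b,c)\mapsto(a,c,0)$
completes the shift. By Lemma~\ref{le.cond} this proves the claim.

After $L$ such shifts, $z$ has become
$[u_1,v_1]\,[0^L]\cdots[u_L,v_L]\,[0^L]$. Pasting at most $L$ substrings gives
$[u,v]$, and one more recoding gives $[u\oplus v]$. The total cost is
$O(L\log n)$. Apply \eqref{eq.track}.
\end{proof}

\section{Universality}\label{s.univ}

\subsection{Vector Programs}

\begin{definition}
A {\em vector program} of {\em size} $m$ defines strings $v_1,\ldots,v_m$ of
prescribed lengths. The inputs are $v_1=x$ and $v_2=\omega$. Every later string
is given by an instruction of one of four kinds. It is a constant bit, or the
substring of an earlier string between prescribed positions, or the concatenation
of two earlier strings, or the NAND of two earlier strings of equal length. The
output is $v_m$. The {\em width} $T\ge1$ is a bound on all the lengths.
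\end{definition}

The next lemma is the heart of the paper. Its error depends only logarithmically
on the width.

\begin{lemma}\label{le.mask}
Let $C$ be stable and normal, and let $|x|,|y|\le n$. Suppose that a vector
program of size $m$ and width $T$, with first input $x$, outputs $y$ for a
fraction $\rho>0$ of its second inputs $\omega$. Then
\[
C(y|x)\le\log(1/\rho)+O(\sqrt n\log n+m\log(mT)),
\]
with a constant that depends only on $C$.
\end{lemma}

\begin{proof}
({\em Shares:}) We represent each $v_i$ by a pair $(a_i,b_i)$ with
$a_i\oplus b_i=v_i$. The construction uses auxiliary strings, which we call
{\em fresh}. Each time we ask for one, a new one is taken.
\begin{itemize}
\item For $v_1=x$, take $b_1$ fresh and put $a_1=x\oplus b_1$.
\item For $v_2$, take any two strings $a_2,b_2$ of the prescribed length, and
{\em define} $\omega=a_2\oplus b_2$.
\item For a constant bit $c$, use $(c\oplus e,e)$ with $e$ a fresh bit.
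\item For a substring of $v_i$, use the same substring of $a_i$ and of $b_i$.
\item For an instruction with two operands $v_i,v_j$, first take $e$ fresh and
put $a'=a_j\oplus e$ and $b'=b_j\oplus e$. For concatenation, use
$(a_ia',\,b_ib')$. For NAND, take $e_0$ fresh, put
\begin{align*}
e_1&=e_0\oplus(a_i\wedge a'),& e_2&=e_1\oplus(a_i\wedge b'),\\
e_3&=e_2\oplus(b_i\wedge a'),& e_4&=\neg\,(e_3\oplus(b_i\wedge b')),
\end{align*}
and use $(e_4,e_0)$. Indeed $e_4\oplus e_0=\neg(v_i\wedge v_j)$.
\item At the end, form $a_m\oplus b_m$.
\end{itemize}
Let $R$ be the concatenation of $a_2$, $b_2$ and all fresh strings. Its length is
fixed by the program and is $O(mT)$. Let $S$ be the set of those $R$ for which
the program outputs $y$ on $\omega=a_2\oplus b_2$. Then $|S|=\rho\,2^{|R|}$.
From now on $R$ is uniform on $S$.

({\em Independence:}) Condition on the value of $\omega$. All $v_i$ are then
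constants, while $b_2$ and the fresh strings are independent and uniform. We show
by induction that every $b_i$ is uniform, and hence so is
$a_i=v_i\oplus b_i$. This is clear for inputs, constants and substrings.

In an instruction with two operands, $(a_j,e)$ and $(b_j,e)$ are pairs of
independent uniform strings. The string $b'$ is uniform and independent of $b_i$,
even if $i=j$. Since $a'=v_j\oplus b'$, each of
\[
(a_i,a'),\quad(a_i,b'),\quad(b_i,a'),\quad(b_i,b')
\]
is a pair of independent uniform strings. In particular $b_ib'$ is uniform, and
so of course is $e_0$. This completes the induction. Moreover, each of
$e_0,\ldots,e_3$ is the XOR of $e_0$ with a function of $(a_i,b_i,a',b')$, and is
therefore uniform and independent of this quadruple. So every gate that produces
$a',b',e_1,e_2,e_3$ or $e_4$ has two or three independent uniform operands.

({\em Cost:}) List the strings formed above, in order, as $z_1,\ldots,z_q$. Here
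$q=O(m)$ and $z_q=y$. Each $z_p$ has at most three operands, and they are
substrings of $xRz_1\cdots z_{p-1}$, a string of length $O(mT)$. By
Lemma~\ref{le.calc}, $C(z_p|xRz_1\cdots z_{p-1})$ exceeds the cost of going from
the concatenated operands to $z_p$ by at most $O(\log(mT))$.

For $a_1$ and for $z_q$ that cost is $O(\sqrt n\log n)$, by Lemma~\ref{le.xor}.
For the other gates its expectation is $O(\log(mT))$, by Lemma~\ref{le.gate}.
For single bits, substrings and concatenations it is $O(\log(mT))$. Sum these
bounds with \eqref{eq.chain}, and average over $\omega$. Since $y$ is a substring
of $z_1\cdots z_q$, we obtain
\[
\E C(y|xR)=O(\sqrt n\log n+m\log(mT)).
\]

({\em Removing the shares:}) By Lemma~\ref{le.calc}(i),
$C(R|x)\le|R|+O(\log(mT))$. Also $|R|-\log|S|=\log(1/\rho)$. Now
\eqref{eq.elim}, with $z=R$, gives the lemma.
\end{proof}

\subsection{The Coding Theorem}

\begin{definition}
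A {\em sampler} is a deterministic Turing machine $M$ with two read-only two-way
input tapes, holding $x$ and $\omega$, a write-only output tape, and a work tape
that initially holds $n$ in binary. For integers $r\ge0$ and $s>\log(n+r)$, let
$P_{n,r,s}(y|x)$ be the fraction of $\omega\in\bits^r$ for which $M$ halts with
output $y$, having used at most $s$ cells of the work tape.
\end{definition}

One may view $\omega$ as a string of coin tosses, which the machine is allowed to
reread. One may also view it as a program: a single $\omega$ that produces $y$
from $x$ gives $P_{n,r,s}(y|x)\ge2^{-|\omega|}$. The following lemma is a
straight-line form of the simulation in \cite{PS}. We prove it because our
instructions are different.

\begin{lemma}\label{le.vector}
Fix a sampler $M$. Given $n,r,s$ as above, and lengths $|x|,\ell\le n$, there is a
vector program of size $O(s^2)$ and width $2^{O(s)}$ that agrees with $M$ on all
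$(x,\omega)$ for which $M$ halts within space $s$ with an output of length $\ell$.
\end{lemma}

\begin{proof}
A configuration consists of the state, the $s$ work cells, the positions of the
work head and the two input heads, and the number of bits written so far, which
we limit to $\ell$. Encode it in $k=O(s)$ bits, with $2^k>n+r+1$. Take four blocks
$J,A,B,D$ of $k$ Boolean variables. We represent a predicate in these variables by
its truth table, a string of length $T=2^{4k}$, with $J$ as the least significant
part of the address.

The table of a constant or of one variable is built by $O(k)$ concatenations.
A Boolean connective takes $O(1)$ instructions. So does a quantifier over one
variable. Indeed, let the variable have weight $2^i$ in the address. To negate it
inside a predicate, rotate the table by $2^i$ places to the left and to the right,
and select the first result where the variable is 0 and the second where it is 1.
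A rotation is the concatenation of two substrings. The OR of the new table with
the old one is the existential quantification. Hence quantifying over a block, or
testing two blocks for equality, takes $O(k)$ instructions.

Pad $x$ with zeros to length $2^k$ and double it $3k$ times. This is the table of
the predicate ``bit $J$ of $x$ is 1.'' By quantifying over $J$ we get the bit of
$x$ scanned in configuration $A$, or in configuration $B$. The same works for
$\omega$. Given the scanned bits, the predicate $R_0(A,B)$, saying that $B$ equals
$A$ or follows from it in one step, has a circuit of size $O(k^2)$. Put
\[
R_{i+1}(A,B)=\exists D\,\bigl(\exists B\,(B=D\wedge R_i(A,B))\ \wedge\
\exists A\,(A=D\wedge R_i(A,B))\bigr).
\]
Each such round takes $O(k)$ instructions, and $R_k(A,B)$ says that $B$ is
reachable from $A$. With $A_0$ the initial configuration, form the table of
\[
\exists A\,\exists B\,\bigl(A=A_0\ \wedge\ R_k(A,B)\ \wedge\
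\text{in $B$ the machine writes 1 as output bit $J$}\bigr).
\]
Its first $\ell$ bits are the output of $M$. In all we used $O(k^2)$ instructions.
\end{proof}

\begin{theorem}\label{th.main}
Let $C$ be a stable normal compressor and $M$ a sampler. For all $n\ge2$,
$r\ge0$, $s>\log(n+r)$, and all $x,y$ of length at most $n$,
\[
C(y|x)\le\log\frac1{P_{n,r,s}(y|x)}+O(\sqrt n\log n+s^3).
\]
The constant depends only on $C$ and $M$.
\end{theorem}

\begin{proof}
Assume $P_{n,r,s}(y|x)>0$, and take the program of Lemma~\ref{le.vector} with
$\ell=|y|$. It outputs $y$ for a fraction $\rho\ge P_{n,r,s}(y|x)$ of the strings
$\omega$, and $m\log(mT)=O(s^3)$. Apply Lemma~\ref{le.mask}.
\end{proof}

\begin{remark}
Let $K^s(y|x)$ be the length of a shortest program that computes $y$ from $x$ in
work space $s$ on a universal machine. Programs much longer than $y$ are of no
interest here, so the theorem applies for $s\ge2\log n+2$. If $C$ is also
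computable, we get
\[
K(y|x)-O(\log n)\ \le\ C(y|x)\ \le\ K^s(y|x)+O(\sqrt n\log n+s^3).
\]
For the left inequality, let $S$ consist of the strings $z$ with $|z|=|y|$ and
$C(z|x)\le C(y|x)$. This set is computable from $x$ and $O(\log n)$ more bits,
it contains $y$, and $\log|S|\le C(y|x)+O(\log n)$ by \eqref{eq.avg}. So every
computable solution of the five axioms lies between two Kolmogorov complexities.
\end{remark}

\begin{remark}\label{re.sqrt}
The term $\sqrt n\log n$ enters only through Lemma~\ref{le.xor}. Suppose that
interleaving never hurts, that is, $C([u,v])\le C(uv)+O(\log n)$ for all $u,v$ of
equal length. Then \eqref{eq.reverse} gives Lemma~\ref{le.xor} with $O(\log n)$,
and the error in Theorem~\ref{th.main} drops to $O(s^3)$.
\end{remark}

\subsection{Distances}

\begin{definition}
A symmetric function $D(x,y)$ is a distance {\em decodable in space} $s=s(n)$ if
there is a sampler with the following property. For all $x,y$, with
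$n=\max\{|x|,|y|,2\}$, there is an $r$ such that $s>\log(n+r)$ and
$P_{n,r,s}(y|x)\ge2^{-D(x,y)}$.
\end{definition}

In \cite{CV05} an acceptable distance is the length of a program that converts
each of the two files into the other. If these programs run in space $s$, and have
length less than $2^s$, the distance is decodable in space $O(s+\log n)$.

\begin{corollary}\label{co.univ}
Let $C$ be stable and normal, and let $D$ be decodable in space $s$. For all $x,y$,
\[
\NCD(x,y)\le\frac{D(x,y)+O(\sqrt n\log n+s^3)}{\max\{C(x),C(y)\}}.
\]
\end{corollary}

\begin{proof}
By symmetry, the numerator of the NCD is $\max\{C(y|x),C(x|y)\}+O(\log n)$.
Apply Theorem~\ref{th.main} to both terms.
\end{proof}

\begin{example}
A list of flipped positions, or a left-to-right edit script, can be applied in
logarithmic space. So can a Lempel--Ziv parsing of $y$ that may copy from $x$ and
from the earlier part of $y$: each output bit is found by following pointers
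backwards. A finite-state mutation channel with dyadic probabilities, each step of
which reads or writes a symbol, can be sampled in logarithmic space. The
corresponding alignment distance is minus the logarithm of the total probability
of all alignments. In each case we take the larger of the values for the two
directions. The corollary covers all these distances at once.

It also covers regularities that compressors are not designed for. A file is
within $O(\sqrt n\log n)$ bits of its reversal and of its Burrows--Wheeler
transform. The first $n$ binary digits of $\pi$, cited in \cite{CV06} as an
instance of a complex feature, can be printed in polylogarithmic space. Every stable
normal compressor shrinks them to $O(\sqrt n\log n)$ bits.
\end{example}

\section{Robustness}\label{s.robust}

A {\em source} with parameters $n,r,s$ is a sampler that, with empty first input
and for every $\omega\in\bits^r$, halts within space $s>\log(n+r)$ and outputs a
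pair $(x,y)$ of strings of length at most $n$. We take $\omega$ uniform.

\begin{theorem}\label{th.robust}
Let $C$ be stable and normal, and let $(x,y)$ be drawn from a source with
parameters $n,r,s$. There is a $\Delta=O(\sqrt n\log n+s^3)$ such that, with
probability at least $1-6/n$, the functions $C$ and $K$ differ by at most $\Delta$
on each of $x$, $y$ and $xy$. In that event, if
$\kappa=\max\{K(x),K(y)\}\ge2\Delta$, then
\[
|\NCD(x,y)-\NID(x,y)|=O(\Delta/\kappa).
\]
\end{theorem}

\begin{proof}
Let $z$ be one of $x,y,xy$, and let $P$ be its distribution. Then $z$ is produced
by a sampler in space $O(s)$. Theorem~\ref{th.main}, with empty condition, gives
\[
C(z)\le\log(1/P(z))+O(\sqrt n\log n+s^3).
\]
By \eqref{eq.kraft}, $C(z)\ge\log(1/P(z))-\log n$ except with probability $1/n$.
Both statements also hold for $K$, which is stable and normal. This proves the
first claim, and we may take $\Delta\ge\log n$. The numerators of the NCD and the
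NID then differ by at most $2\Delta$, and the denominators by at most $\Delta$.
If $\kappa\ge2\Delta$, both denominators are at least $\kappa/2$ and both
numerators are $O(\kappa)$. The second claim follows.
\end{proof}

For stationary sources no assumption of computability is needed.

\begin{corollary}
Let $C$ be stable and normal. Let $(X_i,Y_i)_{i\ge1}$ be a stationary ergodic
process of pairs of bits, with entropy rates $h_X,h_Y,h_{XY}$ and
$\max\{h_X,h_Y\}>0$. Almost surely,
\[
\lim_{n\to\infty}\NCD(X_1\cdots X_n,\,Y_1\cdots Y_n)=
\frac{h_{XY}-\min\{h_X,h_Y\}}{\max\{h_X,h_Y\}}.
\]
\end{corollary}

\begin{proof}
Write $x,y$ for the two prefixes, and let $\epsilon>0$. By the ergodic theorem
there is a Markov chain $Q$ of finite order on pairs of bits, with positive dyadic
probabilities, such that $\frac1n\log(1/Q(x,y))$ almost surely has a limit below
$h_{XY}+\epsilon$. A sampler can run this chain twice on the same $\omega$,
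printing first $x$ and then $y$, with $r=O(n)$ and $s=O(\log n)$. By
Theorem~\ref{th.main}, $\limsup C(xy)/n\le h_{XY}+\epsilon$. Conversely,
\eqref{eq.kraft} with $t=2\log n$, the Borel--Cantelli lemma and the
Shannon--McMillan--Breiman theorem \cite{CT} give $\liminf C(xy)/n\ge h_{XY}$.
So $C(xy)/n\to h_{XY}$. In the same way $C(x)/n\to h_X$ and $C(y)/n\to h_Y$.
\end{proof}

\section{Computational Cost}\label{s.cost}

A normal compressor can be used to find strings that it does not compress.

\begin{lemma}\label{le.greedy}
Let $C$ be normal. There is an algorithm with the following behavior. Given an
injective recoding $g:\bits\to\bits^b$ and a sufficiently large $n\ge b$, it finds
a $z\in\bits^n$ with $C(g(z))\ge n/3$. It takes $n^{O(1)}$ steps, some of which are
evaluations of $C$ on strings of length at most $bn$.
\end{lemma}

\begin{proof}
Let $\beta=\lceil c\log n\rceil$, where $c$ is a large constant depending only on
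$C$. By \eqref{eq.avg}, for every $u$ of length at most $n$ there is a
$v\in\bits^\beta$ with $C(g(v)|g(u))\ge\beta/2$. We can find it by trying all
$2^\beta$ candidates. Start with $u=\lambda$ and append such a block
$\lfloor n/\beta\rfloor$ times. By \eqref{eq.chain} the result has
$C(g(u))\ge(n-\beta)/2$. Pad it with zeros to length $n$ and use monotonicity.
\end{proof}

We need two published results. Let $\KS(z)$ be the least value of $|p|+s$ such
that a universal machine, given $p$ and any index $i\le|z|+1$, finds in space $s$
the $i$th bit of $z$ or reports that $z$ has ended.
\begin{itemize}
\item[(A)] Suppose a set $L$ contains at least half of the strings of every large
length, and for some $\gamma>0$ all long $z\in L$ have $\KS(z)\ge|z|^\gamma$. Then
$\mathrm{PSPACE}\subseteq\mathrm{BPP}^L$ \cite{ABKMR}.
\item[(B)] Suppose a Boolean function is computable in time $2^{O(k)}$ on inputs
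of length $k$, and needs circuits of size $2^{\Omega(k)}$ for all large $k$. Then
$\mathrm{BPP}=\mathrm{P}$ \cite{IW}.
\end{itemize}

\begin{theorem}\label{th.pspace}
If $C$ is stable and normal, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^C$. If such
a $C$ is computable in polynomial time, then $\mathrm{P}=\mathrm{PSPACE}$.
\end{theorem}

\begin{proof}
Let $L=\{z:C(z)\ge|z|/3\}$. By the Kraft inequality, $L$ misses at most $2^{n/3}$
strings of length $n$. Suppose $|z|=n$ and $\KS(z)<n^{1/6}$, witnessed by $p$. A
fixed sampler with $\omega=p$ prints $z$, bit by bit, in space $O(n^{1/6})$.
Theorem~\ref{th.main} gives $C(z)=O(\sqrt n\log n)$, so $z\notin L$ for large $n$.
Hence (A) applies.

Now let $C$ be computable in polynomial time, so that
$\mathrm{PSPACE}=\mathrm{BPP}$. For $n=2^k$, Lemma~\ref{le.greedy} with $g$ the
identity finds a $z\in L$ of length $n$ in time $2^{O(k)}$. Read $z$ as the truth
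table of a function of $k$ bits. A circuit of size $n^{1/7}$ for it would give
$\KS(z)<n^{1/6}$ for large $n$, which we have just excluded. Hence (B) applies.
\end{proof}

\section{Pictures and Polynomial Time}\label{s.time}

Among the data clustered in \cite{CV05} are images, stored row by row. One ordinary
ability on such files takes us from small space to polynomial time.

\begin{definition}
A {\em picture} $\pi$ is a rectangular array of $b$-bit pixels, written as a string
row after row. The {\em context} of a pixel is the triple of pixels above-left,
above and above-right of it, with a border symbol $\partial$ for positions outside
the array. A {\em model} $Q$ assigns to every context a distribution on pixels, with
rational probabilities. Let $Q(\pi)$ be the product of the probabilities of the
pixels of $\pi$ in their contexts. A compressor {\em codes pictures} if, for every
$b$ and $Q$ and all pictures $\pi$,
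\[
C(\pi)\le\log(1/Q(\pi))+O(\log n),
\]
with a constant that may depend on $b$ and $Q$.
\end{definition}

\begin{remark}
By itself this is an easy requirement. Context coding of images goes back at least to
\cite{LR}. Try all pixel sizes and row lengths, code the pixels with one
Krichevsky--Trofimov estimator \cite{KT} per context, and keep the shortest result
together with these two parameters. This is a polynomial-time compressor that codes
pictures. Every compressor that is never worse than it by more than $O(\log n)$ bits
codes pictures too. In particular $K$ does.
\end{remark}

\begin{lemma}\label{le.picture}
Let $C$ be normal and code pictures, and let $M$ be a probabilistic Turing machine.
There is an injective recoding $g:\bits\to\bits^b$ with the following property.
Suppose that on input $q$ the machine always tosses exactly $r$ coins and halts within
$t\ge2$ steps, and that it outputs $z$ with probability $P(z)$. Then
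\[
C(g(z))\le\log(1/P(z))+O(|q|+\log t).
\]
\end{lemma}

\begin{proof}
Let $M'$ be a machine with a single one-way infinite tape that starts blank. It first
reads a string $q$, in a self-delimiting code of $2|q|+2$ bits, from its own coin
tosses. It then simulates $M$ on $q$, and halts with the output in consecutive cells
and the head outside them. A coin toss only moves the machine into one of two distinct
states. For the given $q$, all this takes at most $t'=(|q|+t)^{O(1)}$ steps.

As pixels we use binary codes of equal length $b$ for the tape symbols, for the pairs
of a state and a tape symbol, and for an extra symbol $I$. Let $g(0),g(1)$ be the codes
of the tape symbols 0 and 1. Define $Q$ as follows. The context
$(\partial,\partial,\partial)$ yields $I$. The context $(\partial,I,I)$ yields a blank
cell holding the initial state, and $(I,I,I)$ and $(I,I,\partial)$ yield a blank cell.
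Contexts that can occur in a configuration follow the transition rule of $M'$, and a
halted machine stays as it is. All these choices have probability 1, except that a head
about to toss has two successors of probability $1/2$. The remaining contexts are given
any distribution. Neither $Q$ nor $g$ depends on $q$.

A run of $M'$ now gives a square picture of side $t'+3$. Its top row consists of $I$'s,
and its later rows are the successive configurations. Let $S$ be the set of pictures of
runs that read $q$ and output $z$. Different tosses give different pictures, so
$|S|=P(z)2^r$. Every $\pi\in S$ has $Q(\pi)=2^{-r-2|q|-2}$, whence
\[
C(\pi)\le r+O(|q|+\log t).
\]
It also contains $g(z)$ as a substring, so $C(g(z)|\pi)=O(\log(|q|+t))$. Apply
\eqref{eq.elim} to $S$, with $x=\lambda$ and $y=g(z)$.
\end{proof}

\begin{theorem}\label{th.time}
Let $C$ be a normal compressor that codes pictures.

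{\rm (i)} Every deterministic algorithm that computes $C$ takes $2^{\Omega(n)}$ steps on
some input of length at most $n$.

{\rm (ii)} If $C$ is also stable, then the conclusion of Theorem~\ref{th.robust} holds,
with $\Delta=O(\log n)$, for every probabilistic machine that on input $n$ outputs a
pair of strings of length at most $n$ in time $n^{O(1)}$.
\end{theorem}

\begin{proof}
(i) Let $\tau(n)$ be the largest running time of the algorithm on inputs of length at
most $n$. Let $M$ be the machine that, on input $q=(n,g(0),g(1))$ with $n$ in binary,
carries out Lemma~\ref{le.greedy} using this algorithm. Since the recoding is part of
the input, $M$ does not depend on it. Now take the $g$ that Lemma~\ref{le.picture}
provides for $M$. For this $g$ and large $n$ we have $|q|=O(\log n)$, $r=0$ and
$t=(n\,\tau(bn))^{O(1)}$. The output $z$ has $P(z)=1$, so
\[
n/3\le C(g(z))=O(\log n+\log\tau(bn)).
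\]
As $b$ is constant and $\tau$ is nondecreasing, $\tau(n)=2^{\Omega(n)}$.

(ii) We may assume that the number of tosses depends only on $n$. Let $z$ be one of
$x,y,xy$, with distribution $P$, and apply Lemma~\ref{le.picture} to the machine that
outputs only $z$. Since $g$ is injective, $z$ is a recoding of $g(z)$. By stability,
$C(z)\le\log(1/P(z))+O(\log n)$. The same holds for $K$. The rest is as in the proof of
Theorem~\ref{th.robust}.
\end{proof}

\section{Conclusion}

The suggestion of Cilibrasi and Vit\'anyi that intricate features are composites of
plain ones turns out to be a theorem about their axioms. A normal compressor that is not
misled by a change of letters is not misled by any computation in small space, up to an
error that is sublinear in the file length. On data generated in small space its NCD is,
with high probability and to that precision, the NID. Universality and robustness thus
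have a common cause. The same cause makes such a compressor PSPACE-hard. Unless
$\mathrm{P}=\mathrm{PSPACE}$, an explanation of the success of fast compressors has to
give up one of the five axioms, weaken their precision, or restrict the data.

Two questions remain open. We do not know whether the term $\sqrt n\log n$ in
Theorem~\ref{th.main} can be removed without the interleaving hypothesis of
Remark~\ref{re.sqrt}. Nor do we know whether the five axioms alone give a coding theorem
for polynomial time, with error $o(n)$. By Lemma~\ref{le.greedy} that would rule out
stable normal compressors in polynomial time unconditionally.

\end{document}
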